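# The price of a detection limit in the Spektor–Lord–Willis problem for non-spherical particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding particle sizes from linear sections is studied when chords shorter than $\varepsilon$ go undetected. The particles form an isotropic Poisson system and are similar to a known subanalytic convex body. For spheres, the limit does not affect the recovery of sizes above it. In general its effect is governed by a shape index $\lambda\ge0$, which is positive for centrally symmetric polytopes, generic convex hulls of finite sets and prolate spheroids. Suppose that $\lambda>0$. Then size distributions bounded below by a power tail are not identifiable on any interval. Over Hölder balls with a lognormal tail bound, every $\varepsilon>0$ turns a polynomial minimax risk into $\exp\{-(c+o(1))\sqrt{\log n}\}$, with $c$ explicit. For sizes at most 1 and Besov balls with $p\ge2$, we find, up to a constant factor, the largest $\varepsilon$ that preserves the optimal exponent on a given size range. If $\lambda=0$, the exponent is preserved in both of these classes.

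*AMS subject classifications:* 62G05, 45Q05, 60D05

*Keywords:* Spektor–Lord–Willis problem, detection limit, inverse problem, identifiability, minimax risk

## 1. Introduction

Let $K\subset\mathbb R^3$ be a known convex body of diameter 1. Throughout, $K$ is assumed subanalytic. This covers polytopes, ellipsoids, circular cylinders and all bodies with analytic boundary. An opaque medium contains a stationary Poisson system of isotropically rotated copies of $xK$, where the size $x$ has intensity $f$. A linear probe passes through the medium, and the chord cut from each particle is recorded if its length is at least $\varepsilon\in(0,1)$. The aim is to estimate $f$.

A particle of size $x$ is hit at a rate proportional to $x^2$. Its chord has length $xU$, where $U$ is the length of an isotropic uniform random chord of $K$. Let $\kappa$ be the law of $-\log U$, and put
$$t=-\log x,\qquad \phi(t)=x^3f(x),\qquad L=\log(1/\varepsilon).$$
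The negative logarithms of the recorded lengths form a Poisson process $G$ on $(-\infty,L]$ with intensity $ng$, where $n$ is proportional to the length of the probe and
$$g(y)=\int_{[0,\infty)}\phi(y-z)\,\kappa(dz).\tag{1}$$
On compact size intervals the $L^2$ and Besov norms of $f$ and $\phi$ are equivalent, so we work with $\phi$.

For a ball, (1) is the Spektor–Lord–Willis (SLW) equation. Ćmiel [1] introduced a minimal detection radius and obtained the minimax rate $n^{-2\sigma/(2\sigma+3)}$ over Besov balls on $[\varepsilon,1]$. Further minimax results for spheres are in [2–5]. The spherical inversion formula is local, so $\varepsilon$ enters only the constants. Other shapes were treated by Mellin inversion in [6]. Identifiability and consistency for planar sections were proved in [7]. Neither paper has a detection limit.

Real grains are rarely spheres, and every instrument has a detection limit. It is tempting to think that the limit is harmless for any shape. Particles smaller than $\varepsilon$ produce no recorded chords, so one should be able to unfold from the largest size downwards. We show that this reasoning fails for many standard shapes, and we identify the shapes for which it fails.

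The chord length distribution of $K$ has finitely many singular points $e^{-a_j}$, where $0=a_0<\dots<a_m$. Each has an order $\beta_j$, defined in Section 2. A jump of the density has order 1 and a kink has order 2. Put
$$\beta_*=\min_j\beta_j,\qquad \lambda=\max\Big\{0,\ \max_{j\ge1}\frac{\beta_0-\beta_j}{a_j}\Big\},\qquad e_*=\frac{2\sigma}{2\sigma+2\beta_*+1},$$
where $\sigma$ is the smoothness of $\phi$. Thus $\lambda>0$ means that some singularity has smaller order than the one at the diameter. Our main results for this case are as follows.

* **Lognormal tails (Theorem 3).** Over a Hölder ball with a lognormal tail bound of parameter $\tau$, the minimax risk on $[\varepsilon,1]$ is $\exp\{-(1+o(1))\sigma\sqrt{2\log n}/(\lambda\tau)\}$. No polynomial rate is possible on any interval of detectable sizes. If all chords are recorded, the risk is $O(n^{-e_*})$.
* **Power tails (Theorem 4).** An intensity bounded below by a power tail is not identifiable on any interval.
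* **Sizes at most 1 (Theorem 2).** Over Besov balls with $p\ge2$ and $\sigma>1/p$, the exponent of the risk on $[x_0,1]$ is
$$\min\Big\{e_*,\ \frac{\log(x_0/\varepsilon)+O(1)}{\log(1/\varepsilon)}\Big\}.$$
Keeping the exponent $e_*$ therefore requires detecting chords as short as $x_0^{1+2\sigma/(2\beta_*+1)}$, up to a constant factor.

If $\lambda=0$, the exponent is $e_*$ for every $\varepsilon$ in the first and third settings. Along the way we obtain the exact rate on the whole range $[\varepsilon,1]$ in the third setting, for $\varepsilon$ outside a discrete set (Theorem 1). Section 5 computes or bounds $\lambda$ for particular shapes.

For bounded sizes, (1) is a Laplace deconvolution problem. In the minimax theory of Abramovich, Pensky and Rozenholc [8], the order of the kernel at the origin determines the rate, and the assumptions exclude $\lambda>0$. Belomestny and Goldenshluger [9] relate tail conditions to zeros of the kernel transform on the imaginary axis, with untruncated data. The zeros that matter here have unbounded real parts.

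Our estimators follow Donoho's Wavelet–Vaguelette Decomposition [10], with vaguelettes given by Laplace inversion as in [9]. The contour of inversion is chosen separately for each resolution level. Logarithmic chains of zeros and causal inverses of growing order are classical in the theory of delay and convolution equations; see [11] and [12, Sec. 16.7].

Unless stated otherwise, constants $c,C>0$ may depend on $K$, the intervals and the function class, but not on $n$ or the resolution level.

## 2. Wavelet–Vaguelette Decomposition

### 2.1. The transform of the chord length

Write $\hat\kappa(s)=\int e^{-sz}\kappa(dz)=\mathbf EU^s$ and $\omega=\operatorname{Im}s$.

Parametrize lines as $\{(z+tv,t):t\in\mathbb R\}$ with $z,v\in\mathbb R^2$. The invariant measure is $(1+|v|^2)^{-2}dz\,dv$, and the chord length is globally subanalytic. A parameter integral of a globally subanalytic function is a finite sum of products of such functions and their logarithms ([13]; [14, Theorem 1.3]). In one variable, such functions are piecewise analytic and have convergent one-sided Puiseux expansions.

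Hence $F(z)=\kappa((-\infty,z])$ is smooth outside a finite set $0=a_0<\dots<a_m$. For some integer $N$ and small $z>0$, each $F(a_j\pm z)$ is a polynomial in $\log z$ whose coefficients are convergent series in $z^{1/N}$. The expansion at chord length zero shows that all derivatives of $F$ decay exponentially at infinity.

For a small $d>0$, a partition of unity gives
$$\kappa=\sum_j\kappa_j(\cdot-a_j)+\kappa_\infty .$$
Here $\kappa_j$ is supported in $[-d,d]$, $\kappa_0$ in $[0,d]$ and $\kappa-\kappa_0$ in $[d/2,\infty)$, while $\kappa_\infty$ has a Schwartz density.

A cut-off term $z_\pm^{\alpha}\log^l|z|$ has transform $\partial_\alpha^l[\Gamma(\alpha+1)(\pm s)^{-\alpha-1}]$ up to an error $O(e^{d\operatorname{Re}s}|s|^{-k})$, for every $k$. A $C^k$ remainder contributes an error of the same form. The exponential factor is absent for functions supported in $[0,d]$. We obtain asymptotic expansions
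$$\hat\kappa_j(s)\sim A_j(s)=\sum_{i\ge0}P_{ji}(\log s)\,s^{-i/N}$$
with polynomials $P_{ji}$. They hold uniformly as $\omega\to\infty$ in each region $0\le\operatorname{Re}s\le\Lambda\log\omega$. For $j=0$ the expansion holds as $|s|\to\infty$ in the whole right half-plane.

If $A_j=0$, then $\kappa$ is smooth near $a_j$ and we discard this point. We have $A_0\ne0$, because $F(z)>0$ for $z>0$ and the expansion of $F$ converges. Define the *order* $\beta_j$ by writing the leading term of $A_j$ as $c_js^{-\beta_j}(\log s)^{\mu_j}$, with $c_j\ne0$ and $\mu_j\ge0$. Each direction contains at most one chord of length 1, so $F(0)=0$ and $\beta_0>0$. In the logarithmic regions above,
$$\hat\kappa(s)=\sum_{j=0}^m c_je^{-a_js}s^{-\beta_j}(\log s)^{\mu_j}\,(1+o(1)),\tag{2}$$
with a separate $o(1)$ in each term. Negative $\omega$ is covered by conjugation.

Put $\nu(\ell)=\min_j(\beta_j+\ell a_j)$. Call $\ell>0$ a *crossing* if two of the numbers $\beta_j+\ell a_j$ coincide. There are finitely many crossings.

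**Lemma 1.**

(a) *For $C$ large and $\rho(\omega)=\lambda\log(3+|\omega|)+C\log\log(3+|\omega|)$, we have $|\hat\kappa(s)|\ge c|s|^{-\beta_0}$ whenever $\operatorname{Re}s\ge\rho(\omega)$.*

(b) *Uniformly for $\ell$ in a compact subinterval of $(0,\infty)$ without crossings, and for large $|\omega|$,*
$$|\hat\kappa(\ell\log|\omega|+i\omega)|\ge c|\omega|^{-\nu(\ell)}.$$

(c) *If $\lambda>0$, then for every large $\omega$ the function $\hat\kappa$ has a zero of the form $i\omega+\lambda\log\omega+O(\log\log\omega)$.*

**Proof.** (a) We have $|\hat\kappa-\hat\kappa_0|\le e^{-d\operatorname{Re}s/2}$, and $|\hat\kappa_0|\ge c|s|^{-\beta_0}$ for large $|s|$. This settles the region $\operatorname{Re}s\ge\Lambda\log(3+|\omega|)$ for large $\Lambda$. In the remaining region, the term $j=0$ dominates (2) when $C$ and $|\omega|$ are large. Enlarging $C$ takes care of bounded $\omega$.

(b) One term of (2) exceeds all the others by a power of $|\omega|$.

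(c) Let $\lambda'$ be the maximum of $(\mu_j-\mu_0)/a_j$ over those $j\ge1$ with $\beta_0-\beta_j=\lambda a_j$. Put
$$s=i\omega+\lambda\log\omega+\lambda'\log\log\omega+\zeta,\qquad H_\omega(\zeta)=\frac{\hat\kappa(s)}{c_0s^{-\beta_0}(\log s)^{\mu_0}}.$$
By (2), every sequence $\omega\to\infty$ has a subsequence along which $H_\omega$ converges locally uniformly to a function $1+\sum_{j\ge1}d_je^{-a_j\zeta}$ with some $d_j\ne0$. This function has a zero, since otherwise Hadamard's theorem would make it a single exponential. By Hurwitz's theorem, $H_\omega$ has zeros in a fixed disc along the subsequence. The original sequence was arbitrary, so one disc works for all large $\omega$. □

### 2.2. The causal inverse

Regard the $A_j$ as elements of the field of formal Laurent series in $s^{-1/N}$ with coefficients rational in $\log s$. Let $S$ be the discrete set of sums $\sum_{j\ge1}n_ja_j$ with integers $n_j\ge0$. Define
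$$B_0=A_0^{-1},\qquad B_b=-A_0^{-1}\sum_{j\ge1}A_jB_{b-a_j}\quad(0<b\in S),\tag{3}$$
and $B_b=0$ for $b\notin S$. Then $\sum_be^{-bs}B_b$ is the formal inverse of $\sum_je^{-a_js}A_j$.

Let
$$w_L(T)=T^{\beta(L)}(\log T)^{\mu(L)}$$
be the fastest growth among the leading terms of the $B_b$ with $b<L$. Define $w_{L+}$ and $\beta(L+)$ in the same way with $b\le L$. Call $L$ *regular* if $w_L=w_{L+}$. Every $L\notin S$ is regular.

**Lemma 2.** *For all $L>0$,*
$$\beta_0+\lambda(L-a_m)\le\beta(L)\le\beta(L+)\le\beta_0+\lambda L.$$
*If $a_1,\dots,a_m$ are linearly independent over $\mathbb Q$, then*
$$\beta(L)=\beta_0+\max\Big\{\sum_{j\ge1} n_j(\beta_0-\beta_j):\ \sum_{j\ge1} n_ja_j<L\Big\}.$$

**Proof.** The upper bound follows from (3) by induction. For $\lambda=0$, the lower bound comes from $B_0$.

Let $\lambda>0$, and let $q_b$ be the coefficient of $s^{\beta_0+\lambda b}$ in $B_b$. Then $q_0\neq0$, and $q_b=\sum_{j\in J}d_jq_{b-a_j}$ for $b>0$, where $J=\{j\ge1:\beta_0-\beta_j=\lambda a_j\}$ and all $d_j\ne0$. If $q$ vanished on $[L-a_m,L)$, it would vanish on $[L,\infty)$. There would then be a largest $b$ with $q_b\ne0$. For $j=\max J$ the recursion gives $q_{b+a_j}=d_jq_b\ne0$, a contradiction.

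Under linear independence, each $B_b$ is a nonzero multiple of a single product $A_0^{-1}\prod_j(A_j/A_0)^{n_j}$. This gives the last formula. □

**Lemma 3.** *For each $L$ there is a real distribution $E$, supported in $[0,\infty)$, such that $E*\kappa=\delta_0$ on $(-\infty,L+1)$. For some $\rho_0>0$ it is a finite sum*
$$E(t)=e^{\rho_0t}\sum_{b\in S}E_b(t-b).$$
*Each $E_b$ agrees with a Schwartz function outside any neighbourhood of 0. For $b\le L$, its Fourier transform $r_b(\omega)$ is smooth and has the termwise differentiable expansion $e^{-b\rho_0}B_b(\rho_0+i\omega)$ as $\omega\to\infty$.*

**Proof.** Choose $\rho_0\ge2$ so that $1/\hat\kappa_0$ is analytic and polynomially bounded for $\operatorname{Re}s\ge\rho_0-1$. It is then the Laplace transform of a distribution on $[0,\infty)$. Take an integer $k>2(L+1)/d$ and define $E$ by
$$\hat E=\sum_{i<k}(-1)^i(\hat\kappa-\hat\kappa_0)^i\hat\kappa_0^{-i-1}.$$
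The function $1-\hat E\hat\kappa=(1-\hat\kappa/\hat\kappa_0)^k$ is the transform of a distribution supported in $[kd/2,\infty)$. This proves the first assertion.

Substitute $\hat\kappa-\hat\kappa_0=\sum_{j\ge1}e^{-a_js}\hat\kappa_j+\hat\kappa_\infty$ and collect the coefficients of $e^{-ib\omega}$ on the line $\operatorname{Re}s=\rho_0$. Terms containing $\hat\kappa_\infty$ are Schwartz functions, and we include them in $r_0$. Every $r_b$ then has an asymptotic expansion, which agrees with (3) for $b\le L$. The expansions hold in a strip, so Cauchy's estimates allow termwise differentiation. Each derivative gains one power of $\omega$, which implies the assertion about $E_b$. □

### 2.3. Wavelets and vaguelettes

We use piecewise polynomials, as in [15], with smooth dual functions. Fix $t_0>0$ and an integer $r>\sigma$. Take an orthonormal basis of the polynomials of degree below $r$ on $[0,1]$. Take a biorthogonal system consisting of polynomials multiplied by a fixed nonnegative bump of Gevrey class 2, supported in $(0,1)$. Rescale both systems to the $T=2^j$ equal cells of $[0,t_0]$, preserving $L^2$ norms, and denote the results by $p_{jk}$ and $\tilde p_{jk}$, $k\le rT$.

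The operators $Q_j\phi=\sum_k\langle\phi,\tilde p_{jk}\rangle p_{jk}$ are uniformly bounded projections onto piecewise polynomials. Hence
$$\|\phi-Q_j\phi\|_{L^2[0,t_0]}\le CT^{-\sigma}\|\phi\|_{B^\sigma_{2\infty}[0,t_0]}.\tag{4}$$
With $Q_{-1}=0$ and $\psi_{jk}=(Q_j-Q_{j-1})^*p_{jk}$, we have
$$(Q_j-Q_{j-1})\phi=\sum_k\langle\phi,\psi_{jk}\rangle p_{jk}.$$
For $j\ge1$ the wavelet $\psi_{jk}$ has $r$ vanishing moments.

Let $\psi$ be any of the $\tilde p_{jk}$ or $\psi_{jk}$, and put $\Psi(s)=\int\psi(t)e^{st}dt$. For $\operatorname{Re}s\ge0$, repeated integration by parts gives
$$|\Psi(s)|\le CT^{-1/2}e^{t_0\operatorname{Re}s}\exp\big(-c\sqrt{|s|/T}\big).\tag{5}$$
For $\psi=\psi_{jk}$, $\operatorname{Re}s\ge1$ and real $0\le\alpha\le r$, we also have
$$|\Psi(s)|\le CT^{-1/2}e^{t_0\operatorname{Re}s}(|s|/T)^\alpha.\tag{6}$$
This follows from the vanishing moments if $j\ge1$, and it is trivial if $j=0$.

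A *contour* is a curve $\Gamma=\{\rho_\Gamma(\omega)+i\omega\}$ on which $1/\hat\kappa$ is polynomially bounded, where $\rho_\Gamma$ is even and Lipschitz and $1\le\rho_\Gamma\le C\log(3+|\omega|)$. Define the vaguelette
$$\gamma_\Gamma(y)=\frac1{2\pi i}\int_\Gamma\frac{\Psi(s)}{\hat\kappa(s)}e^{-sy}\,ds.\tag{7}$$

**Lemma 4.** *If $\int|\gamma_\Gamma|g<\infty$, then $\int_{\mathbb R}\gamma_\Gamma g=\langle\phi,\psi\rangle$. Moreover,*
$$\int_0^\infty\gamma_\Gamma^2\le C_\Gamma\int_\Gamma|\Psi/\hat\kappa|^2\,d\omega.$$
*If $\Gamma$ lies in the region of Lemma 1(a), then $\gamma_\Gamma=0$ on $[t_0,\infty)$.*

**Proof.** By Fubini's theorem,
$$\int\gamma_\Gamma(t+z)\kappa(dz)=\frac1{2\pi i}\int_\Gamma\Psi(s)e^{-st}ds=\psi(t),$$
since (5) allows us to move $\Gamma$ to the imaginary axis. Integration against $\phi$ gives the first assertion.

For $u\in L^2(0,\infty)$, the value $|\hat u(\rho_\Gamma(\omega)+i\omega)|$ is bounded by the Hardy–Littlewood maximal function of $\hat u(i\,\cdot)$ at $\omega$. The second assertion follows by duality. For the last one, close the contour to the right and use (5). □

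All coefficient estimators below have the form $n^{-1}\int\gamma\,dG$. Their mean is $\int_{-\infty}^L\gamma g$ and their variance is $n^{-1}\int_{-\infty}^L\gamma^2g$.

## 3. The minimax risk

In this section sizes do not exceed 1, as in [1]. Let $2\le p\le\infty$, $1\le q\le\infty$, $\sigma>1/p$ and
$$\mathcal F=\{\phi\ge0:\ \phi=0\text{ on }(-\infty,0),\ \|\phi\|_{B^\sigma_{pq}[0,L]}\le M\}.$$
The values of $\phi$ beyond $L$ do not affect the data, and we set them to zero. Then $\phi$ and $g$ are uniformly bounded. For $0<t_0\le L$, define
$$R_n(t_0,L)=\inf_{\hat\phi}\sup_{\phi\in\mathcal F}\mathbf E\|\hat\phi-\phi\|^2_{L^2[0,t_0]}.$$
This is the risk for sizes in $[x_0,1]$, where $x_0=e^{-t_0}$.

**Theorem 1.** *For every regular $L$,*
$$R_n(L,L)\asymp\Big(\frac{(\log n)^{2\mu(L)}}{n}\Big)^{\frac{2\sigma}{2\sigma+2\beta(L)+1}}.$$

For the ball this is the rate in [1]. For the cube with $\varepsilon=1/10$ it is $n^{-2\sigma/(2\sigma+42)}$, by Proposition 4 below. The next theorem shows how far above the detection limit the loss extends.

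**Theorem 2.** *Let $0<t_0\le L$. If $\lambda=0$, then $R_n(t_0,L)=n^{-e_*+o(1)}$. If $\lambda>0$, there is a constant $C_0$, depending only on $K$ and $\sigma$, such that*
$$n^{-\min\{e_*,\,1-(t_0-C_0)/L\}-o(1)}\le R_n(t_0,L)\le n^{-\min\{e_*,\,1-(t_0+C_0)/L\}+o(1)}.$$
*In particular, put $\vartheta=1+2\sigma/(2\beta_*+1)$. When $\lambda>0$, the exponent equals $e_*$ if $\varepsilon\le(e^{-C_0}x_0)^\vartheta$, and it is strictly smaller if $\varepsilon>(e^{C_0}x_0)^\vartheta$.*

Both theorems follow from the three propositions below.

### 3.1. The lower bound

**Proposition 1.** *Let $T$ solve $T^{2\sigma+1}w_{L+}(T)^2=n$. For large $n$,*
$$R_n(t_0,L)\ge c\,Tw_{t_0}(T)^2/n.$$
*In addition, $R_n(t_0,L)\ge n^{-e_*-o(1)}$.*

**Proof.** We place an Assouad cube in the intensity of the longest chords and pull it back with $E$.

Choose $b<t_0$ such that $B_b$ has growth $w_{t_0}$. Choose $y_0>0$ so that $b+3y_0<t_0$ and all other points of $S$ are more than $3y_0$ away from $b$. Let $\psi$ be a derivative of order at least $\beta_0+2$ of a nonnegative smooth bump supported in $(0,1/4)$. Its Fourier transform $\tilde\psi$ has no zero on $[\pi,3\pi]$.

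Let $k$ run over the integers with $[k,k+1]\subset[Ty_0,2Ty_0]$. For $\theta_k\in\{0,1\}$ put
$$v_\theta(y)=\delta\sum_k\theta_k\psi(Ty-k),\qquad h_\theta=e^{\rho_0y}v_\theta,\qquad \phi_\theta=\bar c+E*h_\theta\ \text{ on }[0,L].$$
Here $\bar c>0$ is small and $\delta=c'T^{-\sigma}/w_{L+}(T)$.

*Membership in $\mathcal F$.* For $b'\le L$, Lemma 3 gives
$$|r_{b'}^{(l)}(\omega)|\le C(2+|\omega|)^{-l}w_{L+}(2+|\omega|).$$
Since $\tilde\psi$ vanishes to at least second order at 0, the function $r_{b'}(T\xi)\xi^i\tilde\psi(\xi)$ and its second derivative have $L^1$ norms at most $Cw_{L+}(T)$, for each fixed $i$. Therefore
$$|E_{b'}*\psi^{(i)}(T\,\cdot)|(t)\le Cw_{L+}(T)(1+T|t|)^{-2}.$$
For $b'>L$, only the smooth part of $E_{b'}$ contributes on $[0,L]$. Summing over $k$ and $b'$ yields $\|E*h_\theta\|_{C^i[0,L]}\le Cc'T^{i-\sigma}$. Interpolation between $i=0$ and an integer $i>\sigma$ shows that $\phi_\theta\in\mathcal F$ for small $c'$ and large $n$.

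*Separation.* Let $v=v_\theta-v_{\theta'}$. Its Fourier transform is $\tilde\psi(\omega/T)$ times a trigonometric polynomial of period $2\pi T$. Integration over $[\pi T,3\pi T]$ gives
$$\|E_b*v\|_2\ge cw_{t_0}(T)\|v\|_2.$$
Outside $[0,3y_0]$, the function $E_b*v$ involves $E_b$ only at distance at least $y_0$ from the origin. Its norm there is thus $O(\|v\|_2)$. For the same reason, each $(E_{b'}*v)(\cdot-b')$ with $b'\neq b$ has norm $O(\|v\|_2)$ on $[b,b+3y_0]$. Since $w_{t_0}(T)\to\infty$,
$$\|\phi_\theta-\phi_{\theta'}\|^2_{L^2[0,t_0]}\ge c\,w_{t_0}(T)^2\delta^2T^{-1}\sum_k|\theta_k-\theta_k'|.$$

*Closeness of the experiments.* On $[0,L]$ we have exactly $g_\theta=\bar cF+h_\theta$. This is bounded away from zero on $[y_0,2y_0]$. For neighbouring vertices, the Hellinger affinity of the two Poisson laws is
$$\exp\Big\{-\frac n2\int_0^L(\sqrt{g_\theta}-\sqrt{g_{\theta'}})^2\Big\}\ge\exp(-Cn\delta^2/T)\ge c.$$
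The cube has dimension of order $T$. Assouad's lemma [16, Ch. 2] gives $R_n\ge c\delta^2w_{t_0}(T)^2$, which is the first assertion.

For the second assertion, take $\phi_\theta=\bar c+v_\theta$ with $\delta=c'T^{-\sigma}$ and a new $T$. For small $\eta>0$, (2) gives $|\hat\kappa(i\omega)|\le C(1+|\omega|)^{-\beta_*+\eta}$. Hence
$$\|\kappa*\psi(T\,\cdot)\|_2^2\le CT^{-1-2\beta_*+2\eta}.$$
The functions $g_\theta$ coincide below $y_0$ and are bounded away from zero on $[y_0,L]$. Assouad's lemma with $T^{2\sigma+2\beta_*+1-2\eta}=n$ gives $R_n\ge cT^{-2\sigma}$. Let $\eta\to0$. □

Suppose that $\lambda>0$, and put $C_1=(2\sigma+2\beta_0+1)/(2\lambda)$. By Lemma 2,
$$\frac{2\beta(t_0)+1}{2\sigma+2\beta(L+)+1}\ge\frac{(t_0-a_m)_+}{L+C_1}\ge\frac{t_0-a_m-C_1}{L}.$$
Thus Proposition 1 contains all the lower bounds in Theorems 1 and 2.

### 3.2. The upper bound

**Proposition 2.** *For every dyadic $T\ge2$,*
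$$R_n(L,L)\le C\big(T^{-2\sigma}+Tw_{L+}(T)^2/n\big).$$

**Proof.** Use the system of Section 2.3 on $[0,L]$. For $\psi=\tilde p_{jk}$ and $y\ge0$, put $\gamma(y)=\langle E,\psi(y+\cdot)\rangle$. Then $\gamma=0$ beyond $L$, and
$$\int_0^L\gamma g=\langle E*\kappa*\phi,\psi\rangle=\langle\phi,\psi\rangle.$$
By Plancherel's theorem, each term of $E$ with $b\le L$ contributes at most $Cw_{L+}(T)$ to $\|\gamma\|_{L^2[0,L]}$. The other terms contribute $O(\|\psi\|_1)$. So each of the $rT$ coefficients of $Q_j\phi$ has an unbiased estimator with variance at most $Cw_{L+}(T)^2/n$. Now apply (4). □

Optimizing over $T$ completes the proof of Theorem 1. It also completes the case $\lambda=0$ of Theorem 2, where $\beta(L+)=\beta_0=\beta_*$.

**Proposition 3.** *The upper bound of Theorem 2 holds for $\lambda>0$.*

**Proof.** Fix $\ell_0>0$ smaller than every crossing, and fix $\Lambda>\max(\lambda,\ell_0)$. Put $D=L-t_0$ and $C_2=(\beta_0+2)/\ell_0$. We prove the bound with $C_2$ in place of $C_0$. The risk is bounded, so we may assume $D\ge C_2$. Use the system of Section 2.3 on $[0,t_0]$ with $r>\max(\sigma,\Lambda L)$, and fix $0<\eta<\ell_0$.

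For each $\ell$ that is not a crossing, choose a contour $\Gamma_\ell$ that coincides with $\operatorname{Re}s=\ell\log|\omega|$ for large $|\omega|$. This is possible by Lemma 1(b), because the zeros of $\hat\kappa$ are isolated. By the same lemma, we can let $\Gamma_{\ell_0}$ follow $\Gamma_\eta$ up to a large height, so that no zero lies between the two. Cauchy's theorem then gives
$$\gamma_{\Gamma_\eta}=\gamma_{\Gamma_{\ell_0}}.\tag{8}$$

Estimate the coefficients $\langle\phi,\psi_{jk}\rangle$ of level $T=2^j$ by $n^{-1}\int\gamma_{\Gamma_\ell}dG$. By Lemma 4 and (5), the sum of their variances is at most
$$C_\ell\,T^{1+2\nu(\ell)+2\ell t_0}/n.\tag{9}$$
The bias of each estimator is $-\int_L^\infty\gamma_{\Gamma_\ell}g$. For $\ell_0\le\ell\le\Lambda$, apply (6) with $\alpha=\ell D-\beta_0-2\in[0,r]$. Since $\nu(\ell)\le\beta_0$,
$$\int_L^\infty|\gamma_{\Gamma_\ell}|\le C_\ell T^{-1/2-\alpha}\int(1+|\omega|)^{\alpha+\beta_0-\ell D}d\omega\le C_\ell T^{-1/2-\alpha}.$$
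The sum of the squared biases at this level is therefore at most
$$C_\ell\,T^{2\beta_0+4-2\ell D}.\tag{10}$$

We use the levels $T\le n^{1/(2\sigma+2\beta_*+1)}$. Put
$$\ell(T)=\frac{\log n}{2L\log T},\qquad T_1=n^{1/(2\ell_0L)},\qquad V_n=T_1^{2\beta_0+4}n^{-D/L}=n^{-1+(t_0+C_2)/L},$$
with $\ell(1)=\infty$. The contour depends on the level as follows.

1. If $\ell(T)<\ell_0$, then $T>T_1$, and we use the vaguelette (8). Apply (9) with $\ell=\eta$, noting that $\nu(\eta)\le\beta_*+\eta a_m$. Apply (10) with $\ell=\ell_0$, where the exponent of $T$ is nonpositive. The error of the level is at most $C(n^{-e_*+O(\eta)}+V_n)$.

2. If $\ell_0\le\ell(T)\le\Lambda$, choose $\ell$ within $\eta$ of $\ell(T)$ from a fixed finite set of non-crossings in $[\ell_0,\Lambda]$. We have $T\le T_1$ and $T^{2\ell(T)t_0}/n=T^{-2\ell(T)D}=n^{-D/L}$. By (9) and (10), the error is at most $CV_nn^{O(\eta)}$.

3. If $\ell(T)>\Lambda$, use the contour $\operatorname{Re}s=\Lambda\log(3+|\omega|)+C$, with $C$ so large that it lies in the region of Lemma 1(a). By Lemma 4 there is no bias. The variances sum to at most $CT^{1+2\beta_0+2\Lambda t_0}/n\le CV_n$.

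There are $O(\log n)$ levels and finitely many contours. The triangle inequality and (4) give
$$R_n(t_0,L)\le C_\eta(\log n)^2\,n^{O(\eta)}\,(n^{-e_*}+V_n).$$
Since $\eta$ is arbitrary, the proof is complete. □

## 4. Unbounded sizes

Common models for grain sizes, notably the lognormal one, have no largest size. For $\sigma,\tau>0$ let
$$\mathcal G=\big\{\phi:\ 0\le\phi(t)\le Me^{-t^2/(2\tau^2)},\ \|\phi\|_{B^\sigma_{\infty\infty}(\mathbb R)}\le M\big\}.$$
Write $\tilde R_n(I)$ for the minimax risk over $\mathcal G$ under squared $L^2(I)$ loss.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $L=\log(1/\varepsilon)$.*

(a) *If $\lambda=0$, then $\tilde R_n([0,L])=n^{-e_*+o(1)}$.*

(b) *If $\lambda>0$, then*
$$\log\tilde R_n([0,L])\sim-\frac{\sigma}{\lambda\tau}\sqrt{2\log n}.$$
*Moreover, for all $t_1<t_0\le L$,*
$$\log\tilde R_n([t_1,t_0])\ge-(1+o(1))\Big(\frac\sigma\lambda+L-t_0\Big)\frac{\sqrt{2\log n}}{\tau}.$$

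(c) *If the chords shorter than $\varepsilon$ are also recorded, the minimax risk over $\mathcal G$ on $[0,L]$ is $O(n^{-e_*})$, whatever the value of $\lambda$.*

**Theorem 4.** *Let $\lambda>0$ and $\int x^2f(x)\,dx<\infty$. Suppose that $f(x)\ge cx^{-3-\alpha}$ for all $x\ge\varepsilon/3$ and some $\alpha>0$. Then infinitely many nonnegative smooth perturbations of $f$ produce the same law of the observations as $f$. Each of them differs from $f$ on every subinterval of $[\varepsilon,\infty)$.*

Below, $\chi:\mathbb R\to[0,1]$ is a smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. We also put $\rho_n=\tau^{-1}\sqrt{(\log n)/2}$.

### 4.1. The lower bound

If $\hat\kappa(s)=0$ and $\operatorname{Re}s>0$, then
$$\int e^{s(y-z)}\kappa(dz)=0\quad\text{for all }y.\tag{11}$$

**Proof of Theorem 4.** We have $\phi(t)\ge ce^{\alpha t}$ for $t\le L+1$. By Lemma 1(c), there are infinitely many zeros $s$ with $\operatorname{Re}s>\alpha$. For each of them and small $\delta>0$, the function
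$$\phi(t)+\delta\chi(L+1-t)\operatorname{Re}e^{st}$$
is nonnegative and integrable. By (11), it produces the same $g$ on $(-\infty,L]$. □

**Proof of the lower bounds in Theorem 3.** Put $\phi_0(t)=\bar c\,e^{-t^2/(2\tau^2)}$ with $\bar c$ small. For (a), use the second cube in the proof of Proposition 1, with $\phi_0$ in place of the constant.

For (b), fix $\eta>0$. By Lemma 1(c), there is a zero $s=\rho+i\omega$ with $\rho\sim(1+\eta)\rho_n$ and $\log\omega\sim\rho/\lambda$. Put $Y=2\tau^2\rho$, $\delta=c'|s|^{-\sigma}$ and
$$v(t)=\delta\,\chi(t+Y)\,\chi(1+\rho(L-t))\operatorname{Re}e^{s(t-L)}.$$
Then $\|v^{(i)}\|_\infty\le C_i\delta|s|^i$. On $[-Y,0]$ we have $e^{\rho t}\le e^{-t^2/(2\tau^2)}$, and on $[0,L+1]$ we have $|v|\le e\delta\to0$. Hence $|v|\le\phi_0$ and $\phi_0+v\in\mathcal G$ for small $c'$ and large $n$.

Let $h=\kappa*v$ and $g_0=\kappa*\phi_0$. The function $h$ vanishes below $-Y$. By (11), for $y\le L$,
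$$h(y)=-\delta\int\big(1-\chi(y-z+Y)\big)\operatorname{Re}e^{s(y-z-L)}\kappa(dz).$$
Thus $|h(y)|\le\delta e^{\rho(1-Y)}$. On $[-Y,L]$ we have $g_0\ge\bar cF(1)e^{-(Y+1)^2/(2\tau^2)}$. Therefore
$$n\int_{-\infty}^L\frac{h^2}{g_0}\le n\exp\Big\{-2\rho Y+\frac{Y^2}{2\tau^2}+O(\rho)\Big\}=n^{1-(1+\eta)^2+o(1)}\to0.$$
The Hellinger affinity of the experiments for $\phi_0$ and $\phi_0+v$ thus tends to 1.

Since $\omega/\rho\to\infty$,
$$\int_{t_1}^{t_0}v^2\ge\frac{c\delta^2}{\rho}e^{-2\rho(L-t_0)}=\exp\Big\{-2\rho\Big(\frac\sigma\lambda+L-t_0+o(1)\Big)\Big\}.$$
Apply the two-point bound [16, Ch. 2] and let $\eta\to0$. □

### 4.2. The upper bound

**Proof of the upper bounds in Theorem 3.** We estimate $Q_j\phi$ on $[0,L]$, where $T=2^j\le n$. Put $T'=T(\log n)^5$ and $\rho'=\rho(T')$, with $\rho(\cdot)$ from Lemma 1(a). Use (7) with $\psi=\tilde p_{jk}$ and
$$\rho_\Gamma(\omega)=\rho(\max\{|\omega|,T'\}).$$
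By Lemma 4, $\gamma_\Gamma$ vanishes beyond $L$.

Since $\kappa$ is supported in $[0,\infty)$, we have $g(y)\le Ce^{-y^2/(2\tau^2)}$ for $y\le L$. Let $\|\cdot\|_*$ denote the $L^2$ norm with weight $e^{-y^2/(2\tau^2)}$. Split $\gamma_\Gamma=\gamma_1+\gamma_2$ according to $|\omega|\le T'$ or $|\omega|>T'$.

The first part of the contour is vertical. Plancherel's theorem and Lemma 1(a) give
$$\|\gamma_1\|_*\le e^{\tau^2\rho'^2}\|e^{\rho'y}\gamma_1\|_2\le CT'^{\beta_0}e^{\rho'L+\tau^2\rho'^2}.$$
For the second part, use $\|e^{-sy}\|_*\le Ce^{\tau^2(\operatorname{Re}s)^2}$ together with (5):
$$\|\gamma_2\|_*\le C\int_{T'}^\infty\exp\big(C\log^2\omega-c\sqrt{\omega/T}\big)\,d\omega\to0.$$
The convergence holds because $\xi=\omega/T$ satisfies $\log^2\omega\le2\xi^{2/5}+2\log^2\xi$ on the domain of integration.

In particular $\int|\gamma_\Gamma|g<\infty$, so the coefficient estimators are unbiased. With (4), we obtain
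$$\tilde R_n([0,L])\le CT^{-2\sigma}+Cn^{-1}T'^{2\beta_0+1}e^{2\rho'L+2\tau^2\rho'^2}.\tag{12}$$

If $\lambda=0$, then $\rho'=O(\log\log n)$ and $\beta_0=\beta_*$. The choice $T\asymp n^{1/(2\sigma+2\beta_*+1)}$ proves (a).

If $\lambda>0$, take $\lambda\log T=(1-\eta)\rho_n+O(1)$ with $0<\eta<1$. The second term of (12) is then $n^{(1-\eta)^2-1+o(1)}$. The first is of order $\exp\{-2(1-\eta)\sigma\rho_n/\lambda\}$. Letting $\eta\to0$ proves (b).

For (c), take a vertical contour $\operatorname{Re}s=\rho_1$. Among the terms of (2) with $\beta_j=\beta_*$ and maximal $\mu_j$, the first dominates the sum of the others if $\rho_1$ is large. All remaining terms are negligible as $|\omega|\to\infty$. Choose such a $\rho_1$ that is not the real part of a zero. Then $|\hat\kappa(s)|\ge c|s|^{-\beta_*}$ on the whole line, so $\|e^{\rho_1y}\gamma_\Gamma\|_2\le CT^{\beta_*}$. Since $g(y)\le Ce^{2\rho_1y}$ on $\mathbb R$, the risk is at most $C(T^{-2\sigma}+T^{2\beta_*+1}/n)$. Optimizing over $T$ proves (c). □

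The estimator in (b) uses $\sigma$ only through the condition $r>\sigma$. It is therefore adaptive on the logarithmic scale of the theorem.

## 5. The index of particular shapes

Two parallel facets of a polytope *face each other* if the orthogonal projection of one onto the plane of the other overlaps it in positive area. Right prisms have such a pair. So does every centrally symmetric polytope: take a facet nearest to the centre, together with its opposite.

**Proposition 4.**

(a) *The ball has $\beta_*=1$ and $\lambda=0$. A spheroid with axis ratio $A>1$ has $\beta_*=3/2$. Its index is $\lambda=0$ if it is oblate and $\lambda=1/(2\log A)$ if it is prolate.*

(b) *Every polytope has $\beta_0=4$.*

(c) *A polytope with two facets facing each other has $\beta_*=1$, and hence $\lambda>0$.*

(d) *For each $k\ge4$ and almost every choice of $k$ points, their convex hull, scaled to diameter 1, has $\beta_*\le3$, and hence $\lambda>0$.*

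(e) *The cube has $\lambda=3/\log(3/2)$, $\mu(L)=0$ and*
$$\beta(L)=4+\frac32\Big(\Big\lceil\frac{2L}{\log(3/2)}\Big\rceil-1\Big).$$

Jumps caused by parallel interfaces are known in small-angle scattering [17], and the chord distribution of the cube is classical [18]. We derive what is needed directly.

**Proof.** A one-sided leading singular term $|u-e^{-a_j}|^{\beta-1}$ in the density of $U$ gives $\beta_j=\beta$. We also use a classical identity [19]. For independent uniform points $X,X'$ of $K$, the density of $|X-X'|$ at $u$ is
$$Cu^2\,\mathbf E(U-u)_+=C'u^2\int_{S^2}\operatorname{vol}\big(K\cap(K+u\theta)\big)\,d\theta.\tag{13}$$
Up to a constant, the law of $U$ is obtained by dividing (13) by $u^2$ and differentiating twice.

(a) For the ball, $\hat\kappa(s)=2/(s+2)$. For a spheroid, let $\varrho(\theta)$ be the length of the longest chord in direction $\theta$. By affine equivalence with the ball, the density of $U$ is
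$$Cu\int_{\varrho(\theta)>u}\varrho(\theta)^{-3}d\theta.$$
The cosine $v$ of the polar angle is uniformly distributed, and $\varrho^{-2}$ is a nonconstant affine function of $v^2$. So the density has a kink at the polar diameter, of order 2, and a square-root singularity at the equatorial diameter, of order $3/2$. It is smooth elsewhere. The formulas for $\lambda$ follow.

(b) The pairs of points at distance 1 are finitely many pairs of vertices $(v,v')$. For each of them, the linear function $\langle x-x',v-v'\rangle$ attains its maximum on $K\times K$ only at $(v,v')$. Hence, near that pair, $1-|x-x'|$ is comparable to the distance from $(x,x')$ to $(v,v')$. It follows that $\mathbf P(|X-X'|>1-\delta)\asymp\delta^6$. By (13), $\mathbf E(U-1+\delta)_+^2\asymp\delta^6$, so $\beta_0=4$.

(c) The law of $U$ is a sum over pairs of distinct facets. A pair with normals $\mathbf n,\mathbf n'$ contributes a constant multiple of the distribution of $|z|$, where $z=x-x'$, under the measure
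$$|\langle\mathbf n,z\rangle\langle\mathbf n',z\rangle|\,|z|^{-4}\,dx\,dx'.$$
For non-parallel facets, the image of $dx\,dx'$ under $z$ has a bounded density that is continuous off finitely many planes. Its integrals over spheres are continuous in the radius.

For parallel facets at distance $w$, with projections $\Phi,\Phi'$ onto a common plane, the contribution to the density is
$$Cw^2u^{-3}\,\mathbf 1_{\{u>w\}}\int_{S^1}\operatorname{area}\big(\Phi\cap(\Phi'+\sqrt{u^2-w^2}\,\theta)\big)\,d\theta.$$
This is continuous except for an upward jump at $w$, which is present exactly when the facets face each other. Upward jumps cannot cancel. The density is thus locally bounded and has a jump, so $\beta_*=1$.

(d) For almost every choice of points, the direction spaces of any two disjoint faces are in general position. Also, the distances between the affine hulls of disjoint faces with dimensions summing to at most 2 are pairwise different. Indeed, their squares are rational functions of the points. These functions are distinct, because each depends on exactly the vertices involved, and those involving the same vertices differ for a generic triangle or tetrahedron.

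Let $z_0=w\mathbf n$ be a boundary point of $K-K$ nearest to the origin. It lies in the relative interior of a facet $\Phi-\Phi'$, where $\Phi,\Phi'$ are faces of $K$ with $\dim\Phi+\dim\Phi'=2$. The set $K\cap(K+z_0)$ is a single point. For $z$ near $z_0$, the set $K\cap(K+z)$ is the intersection of two translated tangent cones. Its volume is invariant under shifts of $z$ orthogonal to $\mathbf n$, and by homogeneity it equals $c(w-\langle z,\mathbf n\rangle)_+^3$ with $c>0$. Neighbourhoods of $\pm z_0$ therefore contribute to the integral in (13) a smooth function plus a positive multiple of $(u-w)_+^4/u$.

Consider any other pair $(x,x')\in K\times K$ at distance $w$. By genericity, $x-x'$ is not orthogonal to both of the faces containing $x$ and $x'$ in their relative interiors. So there is a direction along which $K\times K$ is locally translation invariant and $|x-x'|$ has nonzero derivative. A smoothly cut-off neighbourhood of this pair contributes a smooth function to (13). The singularity at $w$ thus has order 3.

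(e) For the unit cube, $|X-X'|^2$ has density $(m_0+m_1)^{*3}$, where
$$m_0(v)=(v^{-1/2}-1)\mathbf 1_{\{v>0\}},\qquad m_1(v)=(1-v^{-1/2})\mathbf 1_{\{v>1\}}.$$
The term $m_0^{*(3-i)}*m_1^{*i}$ vanishes for $v<i$, is smooth for $v>i$, and starts with a positive multiple of $(v-i)^{(3i+1)/2}$. By (13), the orders at the chord lengths $\sqrt3,\sqrt2,1$ are $4,\ 5/2,\ 1$, with no logarithmic factors. After rescaling, $a_1=\frac12\log\frac32$ and $a_2=\frac12\log3$. These numbers are rationally independent and $2a_1<a_2$. The assertion follows from Lemma 2 and its proof. □

Parts (c) and (d) do not cover all polytopes. We leave open whether $\lambda>0$ for every polytope.
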